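\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\op}{\mathrm{op}}
\def\<{\langle}\def\>{\rangle}
\def\ba{\boldsymbol a}\def\bb{\boldsymbol b}\def\be{\boldsymbol e}
\def\bg{\boldsymbol g}\def\bh{\boldsymbol h}\def\bk{\boldsymbol k}
\def\bu{\boldsymbol u}\def\bv{\boldsymbol v}\def\bw{\boldsymbol w}
\def\bx{\boldsymbol x}\def\by{\boldsymbol y}\def\bz{\boldsymbol z}
\def\bC{\boldsymbol C}\def\bD{\boldsymbol D}\def\bJ{\boldsymbol J}
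\def\bK{\boldsymbol K}\def\bU{\boldsymbol U}\def\bW{\boldsymbol W}
\def\bX{\boldsymbol X}\def\id{\boldsymbol I}
\def\bxi{\boldsymbol\xi}\def\bmu{\boldsymbol\mu}\def\bphi{\boldsymbol\phi}
\def\normal{\mathsf N}\def\cD{\mathcal D}\def\cH{\mathcal H}\def\cP{\mathcal P}
\def\eps{\varepsilon}

\title{A Fourth Moment Theorem for Adversarial Examples\\ in Neural Networks with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One gradient step fools a neural network with random weights, because such a network is nearly linear along its gradient. We determine which networks have this property when the weights are arbitrary, for instance trained, and we describe the effect of the step on the networks that do not have it.

More precisely, let $f$ be a network of fixed depth with smooth activations and weights of bounded operator norm, and let $\bx$ be a high-dimensional Gaussian input. We prove that the following are equivalent: $f$ is asymptotically linear along $\nabla f(\bx)$; the norm $\|\nabla f(\bx)\|$ concentrates; the outputs of $f$ at correlated inputs are asymptotically jointly Gaussian; and a single nonnegative fourth cumulant of these outputs vanishes. As a consequence, when the target is a deep random network, every nonconstant, asymptotically Bayes-optimal predictor in this class is fooled by one gradient step, at any sample size. For general $f$, we show that the step acts as a preconditioned gradient step on a function of boundedly many Gaussian features. The proofs apply Gaussian conditioning to the input.
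\end{abstract}

\section{Introduction}

Small, carefully chosen changes to the input of a neural network can reverse its prediction \cite{SZS14}. For a model $f:\R^d\to\R$, the simplest way to look for such an \emph{adversarial example} is to take one gradient step,
\begin{align}\label{eq:attack}
\bx^s=\bx-\tau s\nabla f(\bx),\qquad \tau=\sign f(\bx).
\end{align}
This is the $\ell_2$ form of the fast gradient sign method of \cite{GSS15}. The attack succeeds if $f(\bx^s)$ and $f(\bx)$ have opposite signs while $\|\bx^s-\bx\|\ll\|\bx\|\approx\sqrt d$.

The explanation proposed in \cite{GSS15} is that networks are close to linear at the scale of the perturbation. This has been proved for random weights. The papers \cite{DS20,BCGT21,BBC21} treat increasingly general fully connected networks by controlling the gradient in a ball around $\bx$, and \cite{DM26} treats convolutional networks. Our starting point is the work of Montanari and Wu \cite{MW23}. They isolated a \emph{weak linearity} property, namely linearity in the single direction $\nabla f(\bx)$, and used Gaussian conditioning on the weights to study the joint law of $f(\bx)$ and $f(\bx^s)$ for any width and general activations.

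The networks of practical interest do not have independent weights, and \cite{BBC21} asked whether approximate linearity survives training. Existing results on trained networks rely on a description of the weights: they stay near initialization \cite{WUMA22}, some of them are never updated \cite{Bri26}, or they solve a margin problem for a two-layer network on nearly orthogonal data or clusters \cite{VYS22,FVBS23}. At the other extreme, isoperimetry produces adversarial examples for every balanced classifier \cite{GMF18,FFF18}, and these can be found with polynomially many queries \cite{EMM20,BEMN25}. As pointed out in \cite{MW23}, isoperimetry does not account for the success of a single step.

In this paper we fix the weights and take $\bx\sim\normal(0,\id_d)$. For a network whose first layer is Gaussian, rotation invariance makes this essentially the setting of the works on random weights. We assume that $f$ is Lipschitz and that its gradient is stable under a small amount of input noise. Our contributions are the following.

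\begin{description}
\item[A fourth moment theorem.] Weak linearity holds if and only if one number $Q(f)\ge0$ tends to zero. This number is the joint cumulant of the values of $f$ at the corners of a random parallelogram, whose sides have length about $\sqrt d$. The same condition is equivalent to joint Gaussianity of the outputs. Thus the linearity and the Gaussian process behavior of wide random networks are the same property.

\item[The gradient norm decides.] For smooth networks, weak linearity is also equivalent to concentration of $\|\nabla f(\bx)\|$. The error in the linear approximation is at most of the order of the standard deviation of this norm, with constants that do not depend on the dimension.

\item[Trained networks.] If the target is a deep random network, then $Q$ is bounded by the excess risk of the learner. Hence statistical optimality forces weak linearity, whatever the training algorithm and the number of samples.

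\item[All other networks.] Without any condition on $Q(f)$, we describe the limiting joint law of $f(\bx)$ and $f(\bx+s\nabla f(\bx))$. Up to an arbitrarily small error, $f$ is a function of a bounded number of Gaussian features, each of which responds linearly to the attack.
\end{description}

Several ideas come from outside this literature. For a polynomial in a single Wiener chaos, Gaussianity is equivalent to the vanishing of the fourth cumulant \cite{NP05,PT05} and to concentration of the gradient norm \cite{NO08}. We use the first of these results. A network mixes all chaoses, and the one-point cumulant is then insufficient. Our four-point cumulant is the analogue of the four-cycle count for quasirandom graphs \cite{CGW89}. That a small Hessian implies a Gaussian output is the content of second order Poincar\'e inequalities \cite{Cha09}. The decomposition of polynomials into nearly Gaussian features is due to De and Servedio \cite{DS14}; see also \cite{Kan17,HMP24}. Finally, the agreement of gradients at nearby inputs was used as an empirical measure of linearity in \cite{AF20}.

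We state the characterization in Section~\ref{sec:main} and prove it in Section~\ref{sec:proof}. Section~\ref{sec:nonasymp} contains the non-asymptotic bound, and Section~\ref{sec:trained} the application to trained networks. The result for general networks is stated in Section~\ref{sec:general} and proved in Section~\ref{sec:general-proof}. Three lemmas are proved in the appendix.

\subsection{Notations}

Vectors and matrices are bold. We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\gamma=\normal(0,\id_d)$. Throughout, $\bx,\bz\sim\gamma$ are independent and
\[
\bx_\rho:=\rho\bx+\sqrt{1-\rho^2}\,\bz,\qquad \rho\in[0,1].
\]
For a function $f$ we set $\bar f=f-\E f(\bx)$, $\|f\|_{L^2}^2=\E f(\bx)^2$ and $\|f\|_{H^1}^2=\|f\|_{L^2}^2+\E\|\nabla f(\bx)\|^2$. The gradient of a Lipschitz function is set to zero where it does not exist. We often use the Poincar\'e inequality $\Var f\le\E\|\nabla f\|^2$. Functions depend on $d$ and constants do not. Limits are taken as $d\to\infty$, possibly along a subsequence.

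\section{Networks with arbitrary weights}\label{sec:main}

For a vector field $\bv:\R^d\to\R^d$, let $\omega_{\bv}(\rho)^2:=\E\|\bv(\bx)-\bv(\bx_\rho)\|^2$. Expanding in Hermite polynomials gives
\begin{align}\label{eq:omega}
\omega_{\bv}(\rho)^2\le 2(1-\rho)\,\E\|\nabla\bv(\bx)\|_F^2 .
\end{align}

\begin{definition}
A sequence of vector fields is \emph{stable} if $\sup_{d,\bx}\|\bv(\bx)\|<\infty$ and $\lim_{\rho\uparrow1}\limsup_d\omega_{\bv}(\rho)=0$. A sequence of functions $f:\R^d\to\R$ is \emph{regular} if it is $L$-Lipschitz for a constant $L$ and $\nabla f$ is stable. It is \emph{smooth} if $f\in C^2$, and $\|\nabla f\|\le L$ and $\|\nabla^2f\|_F\le L$ everywhere.
\end{definition}

Smooth sequences are regular by \eqref{eq:omega}. The main example is
\[
f(\bx)=\bW_{l+1}\,\sigma\big(\bW_l\cdots\sigma(\bW_1\bx+\bb_1)\cdots+\bb_l\big)+b_{l+1},
\]
with $\sigma\in C^2$ and $|\sigma'|,|\sigma''|,\|\bW_i\|_{\op}\le A$ for some $A\ge1$. The widths, biases and weights are otherwise arbitrary. Let $\bg_i$ be the preactivations in layer $i$, let $\bJ_i=\nabla\bg_i$, and let $\by_i$ be the gradient of $f$ with respect to $\sigma(\bg_i)$. Then $\nabla^2f=\sum_i\bJ_i^\top\operatorname{diag}(\sigma''(\bg_i)\odot\by_i)\bJ_i$, so $f$ is smooth with $L=lA^{4l}$. Two-layer ReLU networks with $\|\bW_i\|_{\op}\le A$ are regular, because each neuron changes state between $\bx$ and $\bx_\rho$ with probability at most $\arccos(\rho)/\pi$.

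Take independent $\ba_1,\ba_2,\bb_1,\bb_2\sim\gamma$ and put $\bx_{ij}=(\ba_i+\bb_j)/\sqrt2$. These four inputs have law $\gamma$ and form a parallelogram whose opposite corners are independent. The joint cumulant of the four outputs is
\[
Q(f):=\E\big[\bar f(\bx_{11})\bar f(\bx_{12})\bar f(\bx_{22})\bar f(\bx_{21})\big]-2\Big(\E\big[\bar f(\bx_{11})\bar f(\bx_{12})\big]\Big)^2 .
\]
We also write $\lambda:=\E\|\nabla f(\bx)\|^2$ and $V_\rho(f):=\Var\<\nabla f(\bx),\nabla f(\bx_\rho)\>$.

\begin{theorem}\label{thm:main}
For a regular sequence $f$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $s\in\R$, $\ f(\bx+s\nabla f(\bx))=f(\bx)+s\lambda+o_P(1)$.
\item[(ii)] For every stable field $\bv$, $\ f(\bx+\bv(\bx))=f(\bx)+\<\nabla f(\bx),\bv(\bx)\>+o_P(1)$.
\item[(iii)] $Q(f)\to0$.
\item[(iv)] For every fixed correlation matrix $\Sigma$ and $(\bx^1,\dots,\bx^n)\sim\normal(0,\Sigma\otimes\id_d)$, all subsequential weak limits of $(\bar f(\bx^1),\dots,\bar f(\bx^n))$ are Gaussian.
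\item[(v)] $V_\rho(f)\to0$ for some $\rho\in(0,1)$.
\end{enumerate}
If $f$ is smooth, these are also equivalent to each of the following.
\begin{enumerate}
\item[(vi)] $\Var\|\nabla f(\bx)\|\to0$.
\item[(vii)] For some $s_0>0$ and every $s\in[0,s_0]$, $\ f(\bx+s\nabla f(\bx))=f(\bx)+s\|\nabla f(\bx)\|^2+o_P(1)$.
\end{enumerate}
\end{theorem}

We call such a sequence \emph{weakly linear}. Condition (vii) only asks that the first order Taylor expansion be accurate for short steps in one direction. By the theorem, it is then accurate for steps of any fixed length in every stable direction.

\begin{corollary}\label{cor:attack}
Let $f$ be weakly linear, with $\liminf\lambda>0$ and $\P(f(\bx)>0)\in[\delta,1-\delta]$ for a constant $\delta>0$. For every positive sequence $\zeta_d\to\infty$ there are step sizes $s_d\le\zeta_d$ such that $\|\bx^{s_d}-\bx\|\le Ls_d$ and $\P(\sign f(\bx^{s_d})\ne\sign f(\bx))\to1$.
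\end{corollary}

\begin{proof}
Since $\Var f\le L^2$, Chebyshev's inequality gives $|\E f|\le L/\sqrt\delta$, so $f(\bx)=O_P(1)$. Applying (i) to $\pm s$ gives $f(\bx^s)=f(\bx)-\tau s\lambda+o_P(1)$. The success probability therefore tends to one as $d\to\infty$ and then $s\to\infty$. Let $s_d$ diverge slowly enough.
\end{proof}

If the attacker averages the gradient over noise, stability is not needed. The next statement covers, in particular, every ReLU network of fixed depth with bounded operator norms.

\begin{proposition}\label{prop:lip}
Let $f$ be $L$-Lipschitz with $Q(f)\to0$. Fix $t\in(0,1)$, and set $\bv(\bx)=\E[\nabla f(\bx_t)\mid\bx]$ and $\lambda_t=\E\<\nabla f(\bx),\nabla f(\bx_t)\>$. Then $f(\bx+s\bv(\bx))=f(\bx)+s\lambda_t+o_P(1)$ for every $s\in\R$. Moreover, $\liminf\lambda_t>0$ if $\liminf\Var f>0$.
\end{proposition}

\begin{remark}
Condition (ii) covers other attacks. The gradient of a regular surrogate model is stable. So is the perturbation produced by a fixed number of projected gradient steps on a smooth network, by the chain rule and \eqref{eq:omega}. The $\ell_\infty$ perturbation $s\sign(\nabla f)/\sqrt d$ is stable if the expected fraction of coordinates with $|\partial_if|\le\delta/\sqrt d$ vanishes as $d\to\infty$ and then $\delta\to0$.
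\end{remark}

\begin{remark}
Three examples show the role of the hypotheses.

The function $|x_1|$ is regular and satisfies (vi) and (vii), but not (i). So the last two equivalences need smoothness.

The function $f=d^{-1}\sum_i\sin(\sqrt d\,x_i)$ is $1$-Lipschitz, and $Q(f)\to0$ because $\Var f\to0$. It is bounded while $\lambda\to1/2$, so (i) fails. Thus stability of the gradient cannot be dropped.

Finally, rotate $(x_1,x_2)$ by an angle that is a nonzero, $C^\infty$, compactly supported function of $x_1^2+x_2^2$, and let $f$ be the first coordinate of the result. This $f$ is smooth and exactly $\normal(0,1)$, but it violates condition (P) of Section~\ref{sec:proof}, since it is independent of $d$ and not affine. So the law of a single output does not determine weak linearity.
\end{remark}

\begin{remark}
The bound on the Lipschitz constant is a restriction that \cite{MW23} does not need. Theorem~\ref{thm:main} therefore does not contain their result for activations of polynomial growth or for arbitrary ratios between widths.
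\end{remark}

\subsection{Proof technique}

The difficulty is that the direction $\bv(\bx)$ depends on the point at which $f$ is evaluated, so $\bx+\bv(\bx)$ could be atypical. In \cite{MW23} this is handled by conditioning on the part of the weights that determines the direction. Here the weights are fixed, and we condition on most of the input.

By stability, $\bv(\bx)$ is close to $\bh=\bv(\bx_\rho)$ when $\rho$ is close to one. Given $\bx_\rho$, the vector $\bh$ is deterministic, while $\bx$ is still Gaussian with covariance $(1-\rho^2)\id_d$. A bounded shift of this Gaussian has a density whose second moment does not depend on $d$. Hence whatever holds with high probability at $\bx$ also holds with high probability at each point of the segment from $\bx$ to $\bx+\bh$. Condition (v) says that the directional derivative $\<\nabla f(\bx),\bh\>$ is nearly deterministic under such conditioning. It is then nearly constant along the segment, which gives linearity.

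For the converse we adapt the classical argument that entire solutions of the eikonal equation $\|\nabla f\|=\text{const}$ are affine; see \cite{CC10}. Under (i), $f$ increases at rate $\sqrt\lambda$ along a very long line through $\bx$. By conditioning, it cannot change faster than this along any stable segment. Comparing $f(\bx+\bv)$ with the values at the two far ends of the line determines $f(\bx+\bv)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin with the conditioning lemma.

\begin{lemma}\label{lem:cond}
Let $\rho\in(0,1)$, let $\bh$ be a function of $\bx_\rho$ with $\|\bh\|\le R$, and set $M=\exp\{R^2/(2(1-\rho^2))\}$. For every measurable $\psi$,
\begin{align}\label{eq:cm}
\E|\psi(\bx+\bh,\bx_\rho)|\le M\big(\E\,\psi(\bx,\bx_\rho)^2\big)^{1/2}.
\end{align}
Further, let $p$ be a Lipschitz function or a polynomial, and let $\bC$ be the conditional covariance matrix of $\nabla p(\bx)$ given $\bx_\rho$. Then $\E\|\bC\|_F^2\le V_{\rho^2}(p)$ and
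\begin{align}\label{eq:frozen}
\E\big|p(\bx+\bh)-p(\bx)-\<\nabla p(\bx),\bh\>\big|\le 2MR\,V_{\rho^2}(p)^{1/4}.
\end{align}
\end{lemma}

\begin{proof}
Given $\bx_\rho$, the likelihood ratio of $\bx+\bh$ with respect to $\bx$ has second moment $\exp\{\|\bh\|^2/(1-\rho^2)\}$. Cauchy--Schwarz gives \eqref{eq:cm}. In particular, such shifted points almost surely avoid any given null set. By Fubini's theorem we may therefore integrate the gradient of a Lipschitz function along segments between them.

Let $\bmu=\E[\nabla p(\bx)\mid\bx_\rho]$, and let $\bx'$ be a conditionally independent copy of $\bx$ given $\bx_\rho$. The pair $(\bx,\bx')$ has correlation $\rho^2$, and the conditional variance of $\<\nabla p(\bx),\nabla p(\bx')\>$ is $\|\bC\|_F^2+2\bmu^\top\bC\bmu$. This proves the bound on $\bC$. The left side of \eqref{eq:frozen} is at most
\[
\int_0^1\E|\<\nabla p(\bx+u\bh)-\bmu,\bh\>|\,du+\E|\<\nabla p(\bx)-\bmu,\bh\>|\le 2M(\E\,\bh^\top\bC\bh)^{1/2}\le2MR\,(\E\|\bC\|_F^2)^{1/4}.\qedhere
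\]
\end{proof}

We next recall the Hermite expansion; see \cite{NP12}. The $k$-th chaos consists of the polynomials $I_k(T)$, where $T\in(\R^d)^{\otimes k}$ is symmetric, $I_k$ is linear, and $I_k(\bu^{\otimes k})=\mathrm{He}_k(\<\bu,\bx\>)$ for unit vectors $\bu$. We have $\E I_k(T)^2=k!\|T\|_F^2$. By hypercontractivity, all moments of a scalar or vector polynomial of fixed degree are controlled by its second moment, uniformly in $d$.

For $1\le r<k$, let $T^{(r)}$ be $T$ viewed as a $d^r\times d^{k-r}$ matrix. We call a sequence $I_k(T)$, $k\geq 1$, \emph{flat} if $\|T\|_F$ is bounded and $\|T^{(r)}\|_{\op}\to0$ for all $1\le r<k$.

\begin{lemma}\label{lem:flat}
Let $p_1,\dots,p_m$ be flat sequences of fixed degrees. For inputs as in (iv), all subsequential weak limits of $(p_i(\bx^j))_{i,j}$ are centered Gaussian. Also, $\Var\<\nabla p_i(\bx),\nabla p_j(\bx_\rho)\>\to0$ for all $i,j$ and $\rho\in[0,1]$.
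\end{lemma}

\begin{lemma}\label{lem:Q}
For $f\in L^2(\gamma)$ and independent $\ba,\bb\sim\gamma$, let $\beta(f)$ be the supremum of $\E[f((\ba+\bb)/\sqrt2)\,p(\ba)q(\bb)]$ over $p,q$ with mean zero and variance one. Then $\beta$ is a seminorm, $\beta(f)\le\|f\|_{L^2}$, and
\[
\beta(f)^4\le Q(f)\le2\beta(f)^2\Var f .
\]
\end{lemma}

Both lemmas are proved in the appendix. Write $f=\sum_kf_k$ with $f_k=I_k(T_k)$, and $f_{\le N}=\sum_{k\le N}f_k$. We have $\lambda=\sum_kk\|f_k\|_{L^2}^2$ and $\omega_{\nabla f}(\rho)^2=2\sum_k(1-\rho^{k-1})\E\|\nabla f_k\|^2$. Therefore
\begin{align}\label{eq:tails}
\|f-f_{\le N}\|_{L^2}^2\le L^2/N,\qquad \lim_{N\to\infty}\limsup_d\|f-f_{\le N}\|_{H^1}=0,
\end{align}
where only the second statement uses stability. We will show that (i)--(v) are equivalent to
\begin{center}
(P)\qquad $f_k$ is flat for every $k\ge1$.
\end{center}

Fix $\rho\in(0,1)$ and write $\bx=\rho\ba+\sqrt{1-\rho^2}\,\bb$, where $\ba=\bx_\rho$ and $\bb$ are independent with law $\gamma$. If $p=I_r(S)$ and $q=I_{k-r}(S')$ with $1\le r<k$, then
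\begin{align}\label{eq:pairing}
k!\,\rho^r(1-\rho^2)^{(k-r)/2}\<T_k,S\otimes S'\>=\E[f(\bx)p(\ba)q(\bb)]=\frac\rho r\,\E\big[\<\nabla f(\bx),\nabla p(\ba)\>\,q(\bb)\big].
\end{align}
The first equality is orthogonality of Hermite polynomials in $(\ba,\bb)$, and the second is Gaussian integration by parts in $\ba$. Since $T_k$ is symmetric, $\|T_k^{(r)}\|_{\op}$ is attained at symmetric $S,S'$ of unit norm. To prove (P) it is therefore enough to show, for one $\rho$, that \eqref{eq:pairing} tends to zero for all such $S,S'$.

\subsubsection*{Equivalence of (P), (iii) and (iv)}

Assume (P). Lemma~\ref{lem:flat} gives (iv) for each $f_{\le N}$. The first bound in \eqref{eq:tails} extends it to $f$, since weak limits of Gaussian laws are Gaussian.

Assume (iv). By Gaussian concentration, all moments of $\bar f(\bx)$ are bounded uniformly in $d$. So every limit point of $Q(f)$ is a fourth cumulant of a Gaussian vector, and (iii) holds.

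Finally, (iii) gives $\beta(f)\to0$ by Lemma~\ref{lem:Q}, and (P) follows from \eqref{eq:pairing} with $\rho=1/\sqrt2$. This part of the proof has not used stability.

\subsubsection*{Equivalence of (P) and (v)}

Assume (P) and let $\rho\in(0,1]$. By \eqref{eq:tails}, the variable $\<\nabla f(\bx),\nabla f(\bx_\rho)\>$ is approximated in $L^1$ by the same expression for $f_{\le N}$, which concentrates by Lemma~\ref{lem:flat}. Since the variable is bounded by $L^2$, we obtain
\begin{align}\label{eq:allrho}
V_\rho(f)\to0\quad\text{for every }\rho\in(0,1].
\end{align}

Conversely, suppose $V_{\rho^2}(f)\to0$ for some $\rho\in(0,1)$. The factor $q(\bb)$ is centered and independent of $\ba$, so we may subtract $\E[\nabla f(\bx)\mid\ba]$ from $\nabla f(\bx)$ in the last expectation in \eqref{eq:pairing}. Let $\bC$ be the conditional covariance of $\nabla f(\bx)$. By Lemma~\ref{lem:cond}, that expectation is bounded in absolute value by
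\[
\|q\|_{L^2}\big(\E\,\nabla p(\ba)^\top\bC\,\nabla p(\ba)\big)^{1/2}\le\|q\|_{L^2}\big(\E\|\nabla p\|^4\big)^{1/4}V_{\rho^2}(f)^{1/4}\to0 .
\]

\subsubsection*{(P) implies (ii) and (i)}

Let $\bv$ be stable and bounded by $R$. Apply \eqref{eq:frozen} with $\bh=\bv(\bx_\rho)$ to get
\[
\E\big|f(\bx+\bv(\bx))-f(\bx)-\<\nabla f(\bx),\bv(\bx)\>\big|\le2L\,\omega_{\bv}(\rho)+2MR\,V_{\rho^2}(f)^{1/4}.
\]
Let $d\to\infty$, using \eqref{eq:allrho}, and then $\rho\uparrow1$. This proves (ii). Taking $\bv=s\nabla f$ and using $V_1(f)\to0$ proves (i).

\subsubsection*{(i) implies (ii)}

We first show that the gradient norm concentrates. Fix $\rho$, and put $\omega=\omega_{\nabla f}(\rho)$, $\bh=\nabla f(\bx_\rho)$ and $s=\sqrt{1-\rho^2}/L$. For shifts of norm at most $sL$ we have $M\le2$. Hence \eqref{eq:cm} gives
\[
\E\big|f(\bx+s\bh)-f(\bx)-s\|\bh\|^2\big|\le sL\int_0^1\E\|\nabla f(\bx+us\bh)-\bh\|\,du\le2sL\omega .
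\]
Replacing $\bh$ by $\nabla f(\bx)$ costs at most $3sL\omega$. The error in (i) is bounded, so it vanishes in $L^1$. It follows that $\limsup_d\E|\|\nabla f(\bx)\|^2-\lambda|\le5L\limsup_d\omega$. Letting $\rho\uparrow1$ shows that $\|\nabla f(\bx)\|-\sqrt\lambda\to0$ in $L^2$.

Next, for any stable fields $\bv,\bw$,
\begin{align}\label{eq:efflip}
|f(\bx+\bv(\bx))-f(\bx+\bw(\bx))|\le\sqrt\lambda\,\|\bv(\bx)-\bw(\bx)\|+o_P(1).
\end{align}
Indeed, if both fields are evaluated at $\bx_\rho$, this follows by integrating $\nabla f$ along the segment and applying \eqref{eq:cm} to $\psi=\|\nabla f\|-\sqrt\lambda$. Evaluating them at $\bx$ instead changes the two sides by at most $2L(\omega_{\bv}(\rho)+\omega_{\bw}(\rho))$ in total, in $L^1$. We then let $\rho\uparrow1$.

Now let $\bv=\bv(\bx)$ be bounded by $R$, and take $\bw=s\nabla f(\bx)$ with $s>0$. Then
\[
\sqrt\lambda\,\|\bw-\bv\|\le\frac{s\lambda}2+\frac{\|\bw-\bv\|^2}{2s}\le s\lambda-\<\nabla f(\bx),\bv\>+\frac{R^2}{2s}+o_P(1).
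\]
Together with (i) and \eqref{eq:efflip}, this gives $f(\bx+\bv)\ge f(\bx)+\<\nabla f(\bx),\bv\>-R^2/(2s)-o_P(1)$. The choice $\bw=-s\nabla f(\bx)$ gives the matching upper bound. Since $s$ is arbitrary, (ii) follows.

\subsubsection*{(ii) implies (P)}

Condition (ii) holds uniformly over fields with given bounds on $\sup\|\bv\|$ and $\E\|\nabla\bv\|_F^2$. Otherwise we could select a violating sequence, and it would be stable by \eqref{eq:omega}.

Consider the last expectation in \eqref{eq:pairing}. Let $\bh$ be the projection of $\nabla p(\ba)$ onto the ball of radius $R$. Since $\E\|\nabla p\|^4$ is bounded, replacing $\nabla p(\ba)$ by $\bh$ costs $O(1/R)$. Recall that $\ba=\rho\bx+\sqrt{1-\rho^2}\,\bz$. For fixed $\bz$, the map $\bx\mapsto\bh$ is a bounded field, and $\E[\|\nabla\bh\|_F^2\mid\bz]\le\E[\|\nabla^2p(\ba)\|_F^2\mid\bz]=O_P(1)$. So for each fixed $s>0$,
\[
\<\nabla f(\bx),\bh\>-D_s\to0,\qquad D_s:=\frac{f(\bx+s\bh)-f(\bx)}s,
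\]
in probability, and in $L^2$ by boundedness. Given $\ba$, the variable $D_s$ is a $(2L/s)$-Lipschitz function of $\bb$. The Poincar\'e inequality yields $|\E[D_s\,q(\bb)]|\le2L\|q\|_{L^2}/s$. Sending $d$, $s$ and $R$ to infinity in this order shows that \eqref{eq:pairing} tends to zero.

This proves the equivalence of (i)--(v). Clearly (ii) implies (vii). The implications (vii)$\Rightarrow$(vi)$\Rightarrow$(i) for smooth $f$ are proved in Section~\ref{sec:nonasymp}.

\subsubsection*{Proof of Proposition \ref{prop:lip}}

As noted above, (iii) implies (P) without stability. We have $\bv=\sum_kt^{k-1}\nabla f_k$ and $\lambda_t=\sum_kkt^{k-1}\|f_k\|_{L^2}^2$. The field $\bv$ is bounded by $L$, and it is stable by \eqref{eq:omega}. Take $\bh=s\bv(\bx_\rho)$, and apply \eqref{eq:cm} to $f-f_{\le N}$ and \eqref{eq:frozen} to $f_{\le N}$. By Lemma~\ref{lem:flat},
\[
\E\big|f(\bx+s\bv(\bx))-f(\bx)-s\<\nabla f_{\le N}(\bx),\bv(\bx)\>\big|\le2L|s|\,\omega_{\bv}(\rho)+\frac{(M+1)L}{\sqrt N}+o(1).
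\]
Truncating the series for $\bv$ at $N$ and using Lemma~\ref{lem:flat} again gives $\E|\<\nabla f_{\le N},\bv\>-\lambda_t|\le2L^2t^N+o(1)$. Let $d\to\infty$, then $N\to\infty$, then $\rho\uparrow1$. The last claim follows from $\lambda_t\ge t^{N-1}(\Var f-L^2/N)$. \qed

\section{Non-asymptotic result for smooth networks}\label{sec:nonasymp}

We now give a quantitative form of the implication (vi)$\Rightarrow$(i). Rescaling $f$ and the step size, we may assume $L=1$.

\begin{theorem}\label{thm:nonasymp}
For every $S>0$ there are $C,c>0$, depending only on $S$, with the following property. Let $d\ge1$ and $f\in C^2(\R^d)$ satisfy $\|\nabla f\|\le1$ and $\|\nabla^2f\|_F\le1$. Let $m$ and $\eps$ be the mean and standard deviation of $\|\nabla f(\bx)\|$. Then for all $|s|\le S$ and $t\ge1$,
\[
\P\Big(\big|f(\bx+s\nabla f(\bx))-f(\bx)-sm^2\big|>t\eps\Big)\le Ct^{-c}.
\]
In particular, for $0<s\le S$ the attack \eqref{eq:attack} fails with probability at most
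\[
2Ct^{-c}+2\exp\big\{-(sm^2-t\eps-|\E f|)_+^2/2\big\}.
\]
\end{theorem}

Since $\lambda=m^2+\eps^2$, the theorem shows that (vi) implies (i).

\begin{remark}
The order $\eps$ is optimal. For $f=d^{-1/2}\sum_i\sin x_i$, both $\eps$ and the error are of order $d^{-1/2}$.
\end{remark}

\begin{remark}
The first bound applies to arbitrary data observed with noise. Let $\bx=\bx_*+\nu\bz$, with $\bx_*\in\R^d$ arbitrary and $\nu\in(0,1]$. Applying the theorem to $\bz\mapsto f(\bx_*+\nu\bz)/\nu$ gives the same bound, with $m$ and $\eps$ computed over the noise and with constants depending on $S/\nu$.
\end{remark}

The proof uses a consequence of the Gaussian change of variables formula (cf.\ \cite{Ram74}), proved in the appendix.

\begin{lemma}\label{lem:density}
Let $\bv$ be a $C^1$ field with $\|\bv\|\le1/2$ and $\|\nabla\bv\|_F\le1/2$ everywhere. Then $\E|\psi(\bx+\bv(\bx))|\le2\|\psi\|_{L^2}$ for every measurable $\psi$.
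\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:nonasymp}]
Replacing $f$ by $-f$ if needed, assume $s>0$. Let $n=\lceil3S\rceil$, $\eta=s/n\le1/3$ and $\psi=|\|\nabla f\|-m|$. Let $\bX_r$ be the gradient flow, so that $\partial_r\bX_r=\nabla f(\bX_r)$ and $\bX_0=\bx$. We show that its trajectories are nearly straight.

\emph{One short arc.} The field $\bX_r-\bx$ has norm at most $r$. By Gr\"onwall's inequality, its Jacobian has Frobenius norm at most $e^r-1$. Put
\[
\bu=(\bX_\eta-\bx)/\eta,\qquad\be=\bu-\nabla f(\bx),\qquad\be'=\bu-\nabla f(\bX_\eta).
\]
The fields $\bX_r-\bx$ for $r\le\eta$, $\ \eta\be/2$ and $\eta(\bu-\be'/2)$ have norm at most $1/3$, and their Jacobians have Frobenius norm at most $\eta e^\eta<1/2$. So Lemma~\ref{lem:density} applies to them, to the zero field, and to their convex combinations. Let $\Delta(\bx)$ be the sum of the averages of $\psi$ over the arc $(\bX_r)_{r\le\eta}$ and over the three segments
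\[
[\bx,\bX_\eta],\qquad[\bx+\eta\be/2,\,\bX_\eta],\qquad[\bx,\,\bX_\eta-\eta\be'/2].
\]
The lemma gives $\E\Delta\le8\eps$.

The quantity $\Gamma=(f(\bX_\eta)-f(\bx))/\eta$ is the time average of $\|\nabla f\|^2$ over the arc. Hence
\begin{align}\label{eq:arc}
|\Gamma-m^2|\le2\Delta,\qquad\|\bu\|^2\le\Gamma,\qquad\Gamma\ge\tfrac12(\|\bu\|^2+m^2)-\Delta .
\end{align}
Each of the three segments has the form $[\by,\by+\eta\bk]$ with $\|\bk\|\le1$, and therefore
\begin{align}\label{eq:seg}
\frac{f(\by+\eta\bk)-f(\by)}\eta\le\|\bk\|(m+\Delta)\le\tfrac12(\|\bk\|^2+m^2)+\Delta .
\end{align}
For the first segment $\bk=\bu$, and \eqref{eq:arc} and \eqref{eq:seg} give $|\|\bu\|^2-m^2|\le6\Delta$. For the second, $\bk=\bu-\be/2$. Subtracting \eqref{eq:seg} from the last bound in \eqref{eq:arc}, and then using Taylor's formula at $\bx$, we get
\[
\frac{\<\bu,\be\>}2-\frac{\|\be\|^2}8-2\Delta\le\frac{f(\bx+\eta\be/2)-f(\bx)}\eta\le\frac{\<\nabla f(\bx),\be\>}2+\frac{\eta\|\be\|^2}8 .
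\]
Thus $\|\be\|^2\le8\Delta$. In the same way, the third segment and Taylor's formula at $\bX_\eta$ give $\|\be'\|^2\le8\Delta$.

\emph{Joining the arcs.} Let $\by_j=\bX_{j\eta}$, $\bu_j=(\by_{j+1}-\by_j)/\eta$ and $\bar\Delta=\psi(\bx)+\sum_{j<n}\Delta(\by_j)$. Below, implied constants depend only on $S$. Applying the preceding bounds at each $\by_j$ gives
\[
\|\bu_j-\nabla f(\bx)\|^2+\|\nabla f(\by_n)-\nabla f(\bx)\|^2=O(\bar\Delta),\qquad f(\by_n)=f(\bx)+sm^2+O(\bar\Delta).
\]
Moreover,
\[
2\<\nabla f(\bx),\nabla f(\bx)-\bu_j\>=\|\nabla f(\bx)\|^2-\|\bu_j\|^2+\|\nabla f(\bx)-\bu_j\|^2=O(\bar\Delta).
\]
So the vector $\bD=\bx+s\nabla f(\bx)-\by_n=\eta\sum_{j<n}(\nabla f(\bx)-\bu_j)$ satisfies $\|\bD\|^2=O(\bar\Delta)$ and $\<\nabla f(\by_n),\bD\>=O(\bar\Delta)$. Taylor's formula at $\by_n$ now yields
\[
f(\bx+s\nabla f(\bx))=f(\bx)+sm^2+O(\bar\Delta).
\]

Lemma~\ref{lem:density} gives $\P(\by_1\in E)\le2\gamma(E)^{1/2}$ for every Borel set $E$, and by induction $\P(\by_j\in E)\le4\gamma(E)^{2^{-j}}$. By Markov's inequality, $\P(\Delta(\by_j)>t\eps)\le4(8/t)^{2^{-j}}$ and $\P(\psi(\bx)>t\eps)\le1/t$. A union bound proves the first claim with $c=2^{-n}$. The second follows from the first, applied to $\pm s$, and from Gaussian concentration of $f(\bx)$.
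\end{proof}

\subsubsection*{Proof that (vii) implies (vi)}

Assume $L=1$. Let $\varphi=\|\nabla f\|^2$ and $N_u(\by)=f(\by+u\nabla f(\by))-f(\by)-u\varphi(\by)$, and write
\[
\dot N_u(\by):=\partial_uN_u(\by)=\<\nabla f(\by+u\nabla f(\by))-\nabla f(\by),\nabla f(\by)\>.
\]
We have $|\partial_u^2N_u|\le1$ and $|N_u|\le u^2/2$. Let $0<u\le\min(s_0/2,1/3)$. By (vii), $N_u(\bx)\to0$ in $L^2$, and taking difference quotients shows that $\dot N_u(\bx)\to0$ in $L^2$ as well.

Let $\by_u=\by_u(\bx)$ be the unique solution of $\by+u\nabla f(\by)=\bx$. The field $\by_u-\bx$ has norm at most $u$, and its Jacobian has Frobenius norm at most $u/(1-u)\le1/2$. By Lemma~\ref{lem:density}, both $N_u(\by_u)$ and $\dot N_u(\by_u)$ are $o_P(1)$.

The point $\by_u$ is the minimizer in the Moreau envelope $f^u(\bx)=\min_{\by}\{f(\by)+\|\bx-\by\|^2/(2u)\}$. Hence $\nabla f^u(\bx)=\nabla f(\by_u)$ and $\partial_uf^u(\bx)=-\varphi(\by_u)/2$. For $A_u=(f(\bx)-f^u(\bx))/u$ we obtain
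\[
A_u=\frac{\varphi(\by_u)}2+\frac{N_u(\by_u)}u,\qquad\partial_uA_u=-\frac{N_u(\by_u)}{u^2},\qquad A_{0+}=\frac{\varphi(\bx)}2 .
\]
Integrating in $u$ and using dominated convergence gives $A_u=\varphi(\bx)/2+o_P(1)$. Thus $\varphi(\by_u)=\varphi(\bx)+o_P(1)$, and
\[
u^2\|\nabla A_u\|^2=\|\nabla f(\bx)-\nabla f(\by_u)\|^2=\varphi(\bx)-\varphi(\by_u)-2\dot N_u(\by_u)=o_P(1).
\]
All these variables are bounded, so the Poincar\'e inequality gives $\Var A_u\to0$. Therefore $\Var\varphi(\bx)\to0$, which implies (vi). This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Trained networks}\label{sec:trained}

The seminorm $\beta$ involves no derivatives and is continuous in $L^2$. Weak linearity can therefore be deduced from the test error alone.

Consider a random target $f_*(\bx)=\<\bw,\bphi(\bx)\>$, where $\bw$ is a standard Gaussian vector and $\bphi$ is an independent random feature map. We assume that $\E\|\bphi(\bx)\|^4$ is bounded and that, for constants $\kappa_0$ and $\kappa_{1/2}$,
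\begin{align}\label{eq:kernel}
\<\bphi(\bx),\bphi(\bx_\rho)\>\to\kappa_\rho\quad\text{in }L^2,\qquad\rho\in\{0,1/2\}.
\end{align}
This is the usual concentration of the last-layer kernel \cite{DFS16}. It holds for every network in \cite{MW23}, with $\bphi$ the normalized last hidden layer. Indeed, given one layer, the neurons of the next are i.i.d., and $\sigma$ is continuous with polynomial growth. By induction on the layers, the Gram matrix of the two inputs converges in probability and has bounded moments.

Let $\cD$ be the training data together with the learner's random seed. We assume only that $(f_*,\cD)$ is independent of the test input. The sample size, the training inputs and the label noise are arbitrary. The Bayes predictor is $f_B=\E[f_*\mid\cD]$, and the excess risk of a $\cD$-measurable predictor $\hat f$ is
\[
\mathcal E=\E(\hat f(\bx)-f_*(\bx))^2-\E(f_B(\bx)-f_*(\bx))^2=\E\|\hat f-f_B\|_{L^2}^2 .
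\]
In this section $Q$, $\Var$ and $\|\cdot\|_{L^2}$ refer to the input only, while $\E$ and $\P$ refer to all the randomness.

\begin{theorem}\label{thm:trained}
Assume that $\hat f$ is almost surely $L$-Lipschitz. Then the following hold.
\begin{enumerate}
\item $\E Q(\hat f)\le4L^2\mathcal E+o(1)$.
\item Suppose that $\mathcal E\to0$ and $\P(\Var\hat f\ge c)\to1$ for some $c>0$. Suppose also that $\omega_{\nabla\hat f}\le\omega$ almost surely, for a fixed function $\omega$ with $\omega(1-)=0$. Then the conclusion of Corollary~\ref{cor:attack} holds for $\hat f$. Without the assumption on $\omega_{\nabla\hat f}$, it holds for a step along the averaged gradient of Proposition~\ref{prop:lip}.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:omega}, the assumption on $\omega_{\nabla\hat f}$ holds whenever $\hat f$ is smooth with constant $L$. The learner need not have the architecture of the target, and the target need not be Lipschitz. If the target has smooth activations and bounded width ratios, then smooth predictors with $\mathcal E\to0$ exist for every $\cD$. One example is $\E[f_*\mathbf 1\{\max_i\|\bW_i\|_{\op}\le A\}\mid\cD]$ for a large constant $A$.
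\end{remark}

\begin{proof}
Let $K(\bx,\bx')=\<\bar\bphi(\bx),\bar\bphi(\bx')\>$, where $\bar\bphi$ is $\bphi$ centered over the input. Each centering term is a conditional expectation of the kernel at independent inputs. So \eqref{eq:kernel} gives $K(\bx,\bx_\rho)\to\kappa_\rho-\kappa_0$ in $L^2$. By Wick's formula in $\bw$,
\begin{align*}
\E\prod_{i,j}\bar f_*(\bx_{ij})=\E\big[&K(\bx_{11},\bx_{12})K(\bx_{21},\bx_{22})+K(\bx_{11},\bx_{21})K(\bx_{12},\bx_{22})\\
&+K(\bx_{11},\bx_{22})K(\bx_{12},\bx_{21})\big]\to2(\kappa_{1/2}-\kappa_0)^2 .
\end{align*}
By Jensen's inequality, the term subtracted in $Q(f_*)$ has expectation at least $2(\E K(\bx_{11},\bx_{12}))^2$, which has the same limit. Since $Q\ge0$, we get $\E Q(f_*)\to0$.

The seminorm $\beta$ is convex and continuous, so $\E\beta(f_B)^4\le\E\beta(f_*)^4\le\E Q(f_*)\to0$. Lemma~\ref{lem:Q} and the bound $\Var\hat f\le L^2$ give
\[
Q(\hat f)\le2L^2\big(\beta(f_B)+\|\hat f-f_B\|_{L^2}\big)^2,
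\]
and the first claim follows.

For the second claim, note that (iii)$\Rightarrow$(i) holds uniformly over functions with given $L$ and $\omega$, since otherwise we could select a regular sequence contradicting Theorem~\ref{thm:main}. As $Q(\hat f)\to0$ in probability, (i) holds for $\hat f$ in probability over $(\cD,\bx)$. Here $\lambda\ge\Var\hat f\ge c$ with probability tending to one. Also $\hat f(\bx)=O_P(1)$, because $\E f_B(\bx)^2$ and $\mathcal E$ are bounded. We conclude as in Corollary~\ref{cor:attack}. The same argument with Proposition~\ref{prop:lip} proves the last statement.
\end{proof}

\section{General networks}\label{sec:general}

A network that has learned a nonlinear function of a few coordinates is not weakly linear. The next theorem shows that this is the only obstruction, once coordinates are replaced by flat polynomials. For a family of features $\bxi=(\xi_i)$, we write $\nabla\bxi$ for the matrix with rows $\nabla\xi_i^\top$.

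\begin{theorem}\label{thm:general}
Let $f$ be regular. Every subsequence has a further subsequence along which there exist a finite or countable family of flat polynomials $\xi_i$, of fixed degrees $k_i$, and $C^\infty$ functions $F_1,F_2,\dots$, with the following properties. Each $F_n$ depends on finitely many coordinates, does not depend on $d$, and satisfies $\sum_ik_i(\partial_iF_n)^2\le L^2$. With $\bK=\operatorname{diag}(k_i)$ and $\bxi=\bxi(\bx)$:
\begin{enumerate}
\item The $\xi_i(\bx)$ converge jointly in law to independent $\normal(0,1)$ variables $\bg=(g_i)$, and $\<\nabla\xi_i(\bx),\nabla\xi_j(\bx)\>\to k_i\delta_{ij}$ in probability.
\item For every stable field $\bv$,
\[
\lim_{n\to\infty}\limsup_d\ \E\big|\bar f(\bx+\bv(\bx))-F_n\big(\bxi+\nabla\bxi(\bx)\,\bv(\bx)\big)\big|=0 .
\]
\item For every $s\in\R$,
\[
\lim_{n\to\infty}\limsup_d\ \E\big|\bar f(\bx+s\nabla f(\bx))-F_n\big(\bxi+s\bK\nabla F_n(\bxi)\big)\big|=0 .
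\]
\end{enumerate}
In particular, $Y_s=\lim_nF_n(\bg+s\bK\nabla F_n(\bg))$ exists in $L^1$, and the process $(\bar f(\bx+s\nabla f(\bx)))_{s\in\R}$ converges to $(Y_s)_{s\in\R}$ in finite-dimensional distributions.
\end{theorem}

\begin{remark}
The theorem relates the linearity hypothesis of \cite{GSS15} to the non-robust features of \cite{IST19}. To any prescribed accuracy, a regular network depends on finitely many features. A perturbation of unit norm can move a feature of degree $k$ by $\sqrt k$ standard deviations, and the features respond to it linearly. All the nonlinearity that a stable attack encounters lies in the outer function. In the weakly linear case, $Y_0$ is Gaussian and $Y_s=Y_0+s\lim\lambda$.
\end{remark}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general-proof}

\subsubsection*{Construction of the features and proof of the first claim}

This step is a qualitative version of the decomposition in \cite{DS14}. Fix a nonprincipal ultrafilter $\mathcal U$ on the given subsequence. Let $\cH_k$ be the Hilbert space of $L^2$-bounded sequences in the $k$-th chaos, with inner product $\lim_{\mathcal U}\E[pq]$, modulo null sequences. Put $\cH_{\le k}=\bigoplus_{j\le k}\cH_j$. By hypercontractivity, multiplication is continuous from $\cH_{\le r}\times\cH_{\le k-r}$ to $\cH_{\le k}$.

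For $k\geq1$, let $\cP_k\subseteq\cH_k$ consist of the elements orthogonal to all products $pq$ with $p\in\cH_r$, $q\in\cH_{k-r}$ and $1\le r<k$. Since $\E[I_k(T)I_r(S)I_{k-r}(S')]=k!\<T,S\otimes S'\>$, the elements of $\cP_k$ are flat along $\mathcal U$. By definition, $\cH_{\le k}$ is the closed span of $\cH_{\le k-1}$, $\cP_k$ and these products. By induction on $k$, the monomials in elements of $\cP_1,\dots,\cP_k$ that have degree at most $k$ in $\bx$ span a dense subspace of $\cH_{\le k}$.

On polynomials of fixed degree the $L^2$ and $H^1$ norms are equivalent, uniformly in $d$. By \eqref{eq:tails}, for each $n$ there is therefore a fixed polynomial in finitely many elements of $\bigcup_k\cP_k$ whose $H^1$ distance to $\bar f$ has $\mathcal U$-limit at most $1/n$. Only countably many elements are used. Applying Gram--Schmidt within each $\cP_k$ gives an orthonormal family $\xi_i\in\cP_{k_i}$, and we write the approximants as $P_n(\bxi)$. Fix representatives of the $\xi_i$. Since only countably many limits are involved, we can pass to a subsequence along which each $\xi_i$ is flat and
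\begin{align}\label{eq:Pn}
\E[\xi_i\xi_j]\to\delta_{ij},\qquad\limsup_d\|\bar f-P_n(\bxi)\|_{H^1}\le1/n .
\end{align}
The first claim follows from Lemma~\ref{lem:flat} and the identity $\E\<\nabla\xi_i,\nabla\xi_j\>=k_i\E[\xi_i\xi_j]$.

\subsubsection*{Construction of the outer functions}

We need to replace the $P_n$ by functions with a common Lipschitz constant. For a $C^1$ function $G$ of finitely many coordinates whose gradient grows at most polynomially, define
\[
|\nabla G|_K^2=\sum_ik_i(\partial_iG)^2,\qquad\|G\|_*^2=\E\big[G(\bg)^2+|\nabla G(\bg)|_K^2\big].
\]
All moments of $\xi_i$ and $\|\nabla\xi_i\|$ are bounded. So the first claim implies that $\|\nabla(G\circ\bxi)\|-|\nabla G(\bxi)|_K\to0$ in $L^2$, and that $\|G(\bxi)\|_{H^1}\to\|G\|_*$. By \eqref{eq:Pn} and $\|\nabla f\|\le L$, the sequence $(P_n)$ is Cauchy for $\|\cdot\|_*$, and
\[
\E\big(|\nabla P_n(\bg)|_K-L\big)_+^2\le1/n^2 .
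\]
Its limit $F$ thus has a weak gradient with $|\nabla F|_K\le L$ almost surely.

Take the conditional expectation of $F$ given the first $j$ coordinates, and then apply the Ornstein--Uhlenbeck semigroup for time $t$. By Jensen's inequality, both operations preserve the bound on the gradient. The result is $C^\infty$, and it tends to $F$ in $\|\cdot\|_*$ as $j\to\infty$ and $t\to0$. In this way we obtain functions $F_n$ with $|\nabla F_n|_K\le L$ everywhere and $\|F_n-P_n\|_*\to0$. Hence
\begin{align}\label{eq:Fn}
\eps_n:=\limsup_d\|\bar f-F_n(\bxi)\|_{H^1}\to0 .
\end{align}

\subsubsection*{Proof of the second and third claims}

Fix $n$, and keep only the coordinates on which $F_n$ depends. We will use
\begin{align}\label{eq:Klip}
|F_n(\by)-F_n(\by')|\le L\|\bK^{-1/2}(\by-\by')\|,\qquad\limsup_d\E\|\bK^{-1/2}\nabla\bxi(\bx)\|_{\op}^2\le1 .
\end{align}
Let $\bv$ be stable, let $\bh=\bv(\bx_\rho)$, and consider the chain
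\[
\bar f(\bx+\bv(\bx)),\quad\bar f(\bx+\bh),\quad F_n(\bxi(\bx+\bh)),\quad F_n(\bxi+\nabla\bxi\,\bh),\quad F_n(\bxi+\nabla\bxi\,\bv(\bx)).
\]
We bound the $L^1$ distance between consecutive terms, up to $o(1)$. The first is at most $L\omega_{\bv}(\rho)$. The second is at most $M\eps_n$, by \eqref{eq:cm} and \eqref{eq:Fn}. The third vanishes, by \eqref{eq:frozen} applied to each $\xi_i$ and Lemma~\ref{lem:flat}. The fourth is at most $L\omega_{\bv}(\rho)$, by \eqref{eq:Klip}. Letting $d\to\infty$, then $n\to\infty$, then $\rho\uparrow1$ proves the second claim.

For the third claim take $\bv=s\nabla f$, and write
\[
\nabla\bxi\,\nabla f-\bK\nabla F_n(\bxi)=\nabla\bxi\,\nabla(f-F_n\circ\bxi)+(\nabla\bxi\,\nabla\bxi^\top-\bK)\nabla F_n(\bxi).
\]
After multiplication by $\bK^{-1/2}$, the first term on the right has $L^1$ norm at most $\eps_n+o(1)$, and the second tends to zero. By \eqref{eq:Klip}, the third claim follows from the second.

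Finally, the first and third claims show that $F_n(\bg+s\bK\nabla F_n(\bg))$ is Cauchy in $L^1$, and they give the stated convergence in distribution. \qed

\appendix
\section{Proofs of the supporting lemmas}

\subsection{Proof of Lemma \ref{lem:flat}}

Let $I_k(T)$ and $I_{k'}(T')$ be flat, and let $T\otimes_rT'$ be the contraction of $T$ and $T'$ along $r$ indices. For $1\le r\le\min(k,k')$ with $r<k$, this is a matrix product, so $\|T\otimes_rT'\|_F\le\|T^{(r)}\|_{\op}\|T'\|_F$. By symmetry,
\begin{align}\label{eq:contr}
\|T\otimes_rT'\|_F\to0\qquad\text{for }1\le r\le\min(k,k'),\text{ unless }r=k=k'.
\end{align}

We use the following theorem of \cite{NP05,PT05}; see also \cite[Theorems 5.2.7 and 6.2.3]{NP12}. Suppose that the entries $I_{k_i}(T_i)$ of a vector have fixed degrees, that its covariance matrix converges, and that $\|T_i\otimes_rT_i\|_F\to0$ for all $1\le r<k_i$. Then the vector converges in law to a centered Gaussian vector.

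Write $\bx^j=\bU_j^\top\by$, where $\by$ is standard Gaussian and each $\bU_j$ is an isometric embedding. Then $I_k(T)(\bx^j)=I_k(\bU_j^{\otimes k}T)(\by)$, and the self-contractions of $\bU_j^{\otimes k}T$ have the same norms as those of $T$. The first statement follows by passing to subsequences along which the covariances converge.

For the second statement, write $\bx=\bU_1^\top\by$ and $\bx_\rho=\bU_2^\top\by$, with $\bU_1^\top\bU_2=\rho\id_d$. We have $\partial_aI_k(T)=kI_{k-1}(T(a,\cdot))$. Apply the product formula for Hermite polynomials \cite[Theorem 2.7.10]{NP12} and sum over $a$. This writes $\<\nabla I_k(T)(\bx),\nabla I_{k'}(T')(\bx_\rho)\>$ as a sum over $1\le r\le\min(k,k')$, in which the $r$-th term lies in the chaos of degree $k+k'-2r$ in $\by$ and has $L^2$ norm at most $C_{k,k'}\|T\otimes_rT'\|_F$. By \eqref{eq:contr}, all the nonconstant terms tend to zero. \qed

\subsection{Proof of Lemma \ref{lem:Q}}

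Let $A$ be the self-adjoint Hilbert--Schmidt operator on $L^2(\gamma)$ with kernel $\bar f((\ba+\bb)/\sqrt2)$. Split $L^2(\gamma)$ into the constants and the functions of mean zero. Then
\[
A=\begin{pmatrix}0&u^*\\u&B\end{pmatrix},\qquad A^2=\begin{pmatrix}\|u\|^2&(Bu)^*\\Bu&uu^*+B^2\end{pmatrix},\qquad u(\ba)=\E\big[\bar f((\ba+\bb)/\sqrt2)\mid\ba\big].
\]
We have $\beta(f)=\|B\|_{\op}$ and $\Var f=\|A\|_F^2=\|B\|_F^2+2\|u\|^2$, where $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Since $B$ is linear in $f$, this gives the first two statements. The two expectations in the definition of $Q(f)$ equal $\|A^2\|_F^2$ and $\|u\|^2$. Therefore
\[
Q(f)=\|A^2\|_F^2-2\|u\|^4=\operatorname{tr}(B^4)+4\|Bu\|^2 .
\]
This lies between $\|B\|_{\op}^4$ and $\|B\|_{\op}^2(\|B\|_F^2+4\|u\|^2)\le2\beta(f)^2\Var f$. \qed

\subsection{Proof of Lemma \ref{lem:density}}

Both maps $\bx\mapsto\bx\pm\bv(\bx)$ are orientation-preserving diffeomorphisms of $\R^d$. Let
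\[
\Lambda_\pm=\det(\id_d\pm\nabla\bv)\exp\{\mp\<\bx,\bv\>-\|\bv\|^2/2\}.
\]
Changing variables gives $\E[\psi(\bx+\bv(\bx))^2\Lambda_+]=\|\psi\|_{L^2}^2$ and $\E\Lambda_-=1$. The complex eigenvalues $\mu_i$ of $\nabla\bv$ satisfy $\sum_i|\mu_i|^2\le\|\nabla\bv\|_F^2\le1/4$. Hence
\[
\Lambda_+\Lambda_-=e^{-\|\bv\|^2}\prod_i|1-\mu_i^2|\ge\tfrac34e^{-1/4}\ge\tfrac14 ,
\]
so $\E\Lambda_+^{-1}\le4$. By Cauchy--Schwarz, $\E|\psi(\bx+\bv(\bx))|\le\|\psi\|_{L^2}(\E\Lambda_+^{-1})^{1/2}\le2\|\psi\|_{L^2}$. \qed

\end{document}
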